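# Making ends meet: the savings needed to learn an allocation of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent is offered tasks at Poisson times and must take or leave each one. No offer reaches her while she works. Boursier, Garrec, Perchet and Scarsini (2021) bounded her regret against the optimal earning rate $c^*$ when the law of the offers is unknown. We ask what savings she needs in order to spend at rate $(1-\varepsilon)c^*$ forever, and how much of this amount is due to her ignorance. In the worst case over bounded rewards, none of it is. A rule that stores two numbers has exactly the worst-case ruin probability of a fully informed agent, for all $\varepsilon$ and all reward bounds at once. On a given instance, learning does have a price, which grows with the offered load. The same rule improves the known regret bound for all parameter values, and its regret is minimax optimal up to a universal constant.

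## 1 Introduction

**Motivation.** A freelancer who enters a new market has rent to pay from the first day. If she knew that the market supports an income $c^*$, she could spend slightly less, take every task that covers her expenses while it lasts, and keep savings against dry spells.

A newcomer also has to find out which tasks are worth taking. Being demanding uses up her savings. Being lenient keeps her busy, so she may never see the better offers. One would expect her to need two funds, one against bad luck and one to pay for learning. We ask how large the second fund must be.

Expected regret cannot answer this. The informed agent has bounded regret and still needs savings, and a solvency constraint must hold at all times.

**Organization and main contributions.** Section 2 describes the model and the informed agent. With savings $B$ and rewards at most $D$, her worst-case ruin probability at spending rate $(1-\varepsilon)c^*$ is $e^{-\gamma B/D}$, where $(1-e^{-\gamma})/\gamma=1-\varepsilon$. Section 3 shows that the plug-in estimate of $c^*$ gives no such guarantee.

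Section 4 contains the main result. The *ratchet* accepts a task when its reward per unit of time is at least the lowest value taken so far by
$$\frac{\text{savings}+\text{earnings}}{\text{elapsed time}}.$$
Its ruin probability is at most $e^{-\gamma B/D}$ on every instance. It also satisfies a variance bound for unbounded rewards, and both bounds survive adversarial extra offers.

Section 5 compares the two agents instance by instance. If the offered load is $m$, the ratchet needs at most $1+m$ times the informed agent's savings. This factor is exactly optimal among policies with the worst-case guarantee, and no policy achieves a factor independent of $m$. Section 6 derives regret bounds. Proofs are in the Appendix.

**Related work.** We use the known-reward model of Boursier et al. (2021). For arrival rate $\lambda$, durations at most $C$ and rewards in $[0,D]$, their Theorem 3.3 bounds the regret by $\lambda CD\sqrt{\pi(\lambda T+1)/2}$. For more general renewal systems, Neely (2021) obtains an optimality gap $O(1/\sqrt k)$ after $k$ tasks by a Robbins–Monro iteration, and Neely (2024) adds constraints and adaptivity. These bounds are in expectation, with constants that depend on the durations. György et al. (2007) and Xu et al. (2024) study bandit feedback, which we do not consider.

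The model is also the prey model of foraging theory (Stephens and Krebs, 1986). There, Houston and McNamara (1985) minimize the starvation probability in a known environment. McNamara and Houston (1985) use the current average gain as a threshold and show that this learns the optimal rate asymptotically. The ratchet replaces that average by its running minimum, a device that recalls the prevailing charge of Weber (1992).

The savings act as an optimistic initial value. Zhou, Li and Wang (2026) analyse such initial values in Bernoulli bandits through score minima and Lundberg roots, and obtain asymptotic regret envelopes. Each of their arms has its own random walk, whereas our single walk changes its law whenever the threshold moves. Riou, Honda and Sugiyama (2022) study ruin in bandits with a given budget process. Here the spending rate to be matched is itself unknown. Exponential martingales are the classical tool for ruin problems (Asmussen and Albrecher, 2010). Our technical contribution is one that remains valid while the threshold is being learned.

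## 2 Model and benchmark

### 2.1 The problem: sustaining an income

A task is a pair $(x,r)\in[0,\infty)^2$ of a duration and a reward. Both are seen when it is offered, and its *profitability* is $r/x$. Tasks with negative rewards can be discarded on arrival, so we omit them.

An *instance* is a finite measure $\Lambda$ on tasks with $0<\int r\,d\Lambda<\infty$. Its mass is the arrival rate $\lambda$ and its *load* is $m=\int x\,d\Lambda$. Let $\mathcal I_D$ be the set of instances with rewards at most $D$. Durations need not be bounded.

Offers arrive only while the agent is idle, so we index everything by the accumulated idle time $s$. The offers $(s_i,x_i,r_i)$ form a Poisson process of intensity $ds\otimes\Lambda$. A policy decides on each offer from that offer, the past and private randomness. With savings $B>0$, the elapsed time and the gross wealth are
$$t_s=s+\sum_{s_i\le s,\ \text{accepted}}x_i,\qquad W_s=B+\sum_{s_i\le s,\ \text{accepted}}r_i .$$
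The *sustainable income* is
$$I=\inf_{s>0}W_s/t_s .$$
An agent who spends at rate $c$ is ruined if and only if $I<c$. This holds whether rewards are paid on acceptance or evenly during the task.

The optimal earning rate $c^*$ is the root of
$$\Phi(c)=\int(r-cx)_+\,d\Lambda-c$$
(Boursier et al., 2021, Proposition 2.1). The function $\Phi$ is convex, with slope at most $-1$.

### 2.2 The benchmark: the informed agent

For $0<c<c^*$, let $a(c)$ be the positive solution of
$$\int\big(1-e^{-a(r-cx)_+}\big)\,d\Lambda=ac .\tag{2.1}$$
It exists and is unique, because the left side is bounded and concave in $a$, with slope $\Phi(c)+c>c$ at zero. The next statement is a form of Lundberg's classical formula.

**Proposition 2.1.** *Let $0<c<c^*$. Every policy has $\mathbb P(I<c)\ge e^{-a(c)B}$, with equality for the policy that accepts when $r\ge cx$. The inequality is strict if, with positive probability, the policy accepts a task with $r<cx$ before being ruined at rate $c$.*

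Define
$$\varphi(u)=\frac{1-e^{-u}}{u},\qquad \ell(u)=1-\varphi(u)=\int_0^1(1-e^{-uy})\,dy,$$
with $\varphi(0)=1$. The function $\ell$ is concave, increases from $0$ to $1$, and satisfies $\ell(u)\le u/2$. For $\varepsilon\in(0,1)$ put $\gamma(\varepsilon)=\ell^{-1}(\varepsilon)$, so that $\gamma(\varepsilon)\ge2\varepsilon$.

**Proposition 2.2.** *For every $\varepsilon\in(0,1)$,*
$$\max_{\Lambda\in\mathcal I_D}\ \min_{\text{policies}}\ \mathbb P\big(I<(1-\varepsilon)c^*\big)=e^{-\gamma(\varepsilon)B/D}.$$

### 2.3 Learning policies and regret

A *learning policy* does not depend on $\Lambda$, not even through $\lambda$. For given $B$ and $D$, we call it *costless* if
$$\mathbb P\big(I<(1-\varepsilon)c^*\big)\le e^{-\gamma(\varepsilon)B/D}\qquad\text{for all }\Lambda\in\mathcal I_D,\ \varepsilon\in(0,1).\tag{2.2}$$

Let $G(T)$ be the total reward of the tasks accepted by time $T$. The regret is $R(T)=c^*T-\mathbb E\,G(T)$. Boursier et al. may count one further task, so our upper bounds also hold under their definition. On every path,
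$$G(T)\ge IT-B\qquad\text{for all }T.\tag{2.3}$$

## 3 Warm up: two kinds of tasks

Suppose that *tips* $(0,D)$ arrive at rate $\theta\ge0$ and *jobs* $(x_0,r_0)$ at rate $\nu>0$, where $x_0>0$ and $0<r_0\le D$. If $\theta D\ge r_0/x_0$, then $c^*=\theta D$ and waiting for tips is optimal. Since $\theta$ can be learned only by waiting, the agent faces a one-armed bandit even though all rewards are visible.

The plug-in policy (Boursier et al., 2021, Algorithm 1) knows $\lambda$. Its threshold is the root of $\Phi$ computed from the empirical law of the offers.

**Proposition 3.1.** *Let $D=\theta=1$ and $(x_0,r_0)=(1,1/2)$, so that $c^*=1$. For every $B$, $T$ and $c>1/2$, the plug-in policy satisfies $\mathbb P(I<c)\to1$ and $\liminf R(T)\ge(T-1)/2$ as $\nu\to\infty$.*

A costless policy must therefore wait, and we can say for how long.

**Proposition 3.2.** *On an instance made of tips and jobs, a costless policy almost surely accepts no job before $W_s/t_s$ has fallen to $r_0/x_0$.*

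This suggests accepting each task as soon as the constraint allows.

## 4 General instances: the ratchet

> **Algorithm 1: Ratchet**
>
> **Input:** $B$. Set $W\leftarrow B$ and $\rho\leftarrow\infty$.
>
> For each offer $(x,r)$, received at elapsed time $t$:
> 1. Set $\rho\leftarrow\min(\rho,\,W/t)$.
> 2. If $r\ge\rho x$, accept and set $W\leftarrow W+r$. Otherwise reject.

The threshold at idle time $s$ is $\rho_s=\inf_{0<u\le s}W_u/t_u$. Accepting a task preserves the inequality $W\ge\rho t$. Hence $\rho_s$ is continuous, and it decreases to $I$.

The analysis rests on the following lemma. It lets us count only a chosen part of the offers.

**Lemma 4.1.** *Let $c>0$ and $v=r-cx$. Let $\Gamma$ be the restriction of $\Lambda$ to a subset of $\{v>0\}$, with $\int v\,d\Gamma>c$. Let $a>0$ solve $\int(1-e^{-av})\,d\Gamma=ac$, and put*
$$\mu=1+\int x\,\varphi(av)\,d\Gamma .$$
*Then the ratchet satisfies $\mathbb P(I<c)\le e^{-aB/\mu}$.*

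Long tasks increase the divisor $\mu$, but they also increase $a$. Our main result is that the second effect always makes up for the first, relative to the worst case.

**Theorem 4.2.** *The ratchet is costless for every $D$. Consequently, for all $B$, $D$ and $\varepsilon$,*
$$\min_{\text{learning policies}}\ \max_{\Lambda\in\mathcal I_D}\mathbb P\big(I<(1-\varepsilon)c^*\big)=\max_{\Lambda\in\mathcal I_D}\ \min_{\text{policies}}\mathbb P\big(I<(1-\varepsilon)c^*\big)=e^{-\gamma(\varepsilon)B/D}.$$

For example, savings worth fifty maximal rewards sustain $95\%$ of $c^*$ forever with probability above $99\%$, whatever the arrival rate and the durations.

The same policy adapts to the variability of the instance. Let
$$\sigma^2=\int(r-c^*x)_+^2\,d\Lambda .$$

**Theorem 4.3.** *On every instance, with bounded rewards or not, the ratchet satisfies*
$$\mathbb P(I<c^*-\delta)\le e^{-\delta B/\sigma^2}\qquad(0<\delta<c^*).$$
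*The constant in the exponent cannot be improved for this policy.*

**Remark 4.4.** Let a nonanticipating adversary insert arbitrary extra offers, finitely many in each bounded interval of idle time. The bounds of Lemma 4.1 and Theorems 4.2 and 4.3 remain true, with $c^*$ and $\sigma^2$ computed from $\Lambda$. Indeed, the proof of the lemma uses nothing about the law of the offers outside $\Gamma$.

## 5 The price of learning on a given instance

Theorem 4.2 compares worst cases. For a finer comparison, say that a learning policy *achieves the factor $\kappa$* on $\Lambda$ if
$$\mathbb P(I<c)\le e^{-a(c)B/\kappa}\qquad\text{for all }c\in(0,c^*).$$
By Proposition 2.1, it is then at least as safe as an informed agent with savings $B/\kappa$, at every spending rate.

**Theorem 5.1.** *Let $m>0$.*

1. *The ratchet achieves the factor $1+m$ on every instance of load at most $m$.*
2. *No costless policy achieves a factor $\kappa<1+m$ on all instances of $\mathcal I_D$ of load $m$.*
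3. *If a learning policy achieves the factor $\kappa$ on all instances of $\mathcal I_D$ of load at most $m$, then $m<2(32\kappa)^{64\kappa+2}$. Hence $\kappa=\Omega(\ln m/\ln\ln m)$.*

So Theorem 4.2 has no instance-by-instance analogue, even up to a constant factor.

## 6 Regret

The parameter $B$ need not be actual money, and it can be tuned to reduce regret. Let $V=\min(Dc^*/2,\sigma^2)$, with $V=\sigma^2$ if rewards are unbounded.

**Theorem 6.1.** *For every $T$, the ratchet satisfies*
$$R(T)\le\min\Big\{B+\frac{VT}{B},\ \ m\max\Big(B,\frac{VT}{B}\Big)\Big\}.$$
*If $V\le\bar V$ and $B=\sqrt{\bar VT}$, then $R(T)\le\min(2,m)\sqrt{\bar VT}$.*

In the setting of Boursier et al., $c^*\le\lambda D$ and $m\le\lambda C$. This gives
$$R(T)\le\min(2,\lambda C)\,D\sqrt{\lambda T/2},$$
which is smaller than their bound by a factor of at least $\sqrt\pi\max(1,\lambda C/2)$.

Any known bound $\bar c$ on $c^*$ gives $R(T)\le\min(2,m)\sqrt{D\bar cT/2}$, which does not involve $\lambda$. A standard two-point argument shows that this has the right order in all four parameters.

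**Proposition 6.2.** *Let $\bar cT\ge D$ and $m>0$. Every learning policy has $R(T)\ge\min(1,m)\sqrt{D\bar cT}/125$ on some instance of $\mathcal I_D$ with $c^*\le\bar c$ and load at most $m$.*

For the rate $\sqrt{Dc^*T}$, it is enough to know $D$.

**Proposition 6.3.** *In epoch $j=0,1,\dots$, run a fresh ratchet with $B=2^jD$ until the earnings of the epoch reach $4^jD$ and the last task is finished. Then $R(T)\le24\sqrt{Dc^*T}$ for all $T$ and all $\Lambda\in\mathcal I_D$.*

## 7 Conclusion

In the worst case, the savings that protect an informed agent against bad luck also pay for learning. The ratchet attains this bound exactly, and among the policies that do, it has the best instance-dependent factor.

Two questions remain open. For policies that give up the exact worst-case guarantee, we only locate the best factor between the order of $\ln m/\ln\ln m$ and $1+m$. We also do not know whether an exact result holds when rewards are revealed only after acceptance.

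# Appendix

For $c>0$, write
$$Z^c_s=B+\sum_{s_i\le s}(r_i-cx_i)_+-cs .$$
This is a Lévy process with mean $B+s\Phi(c)$. Every policy satisfies $W_s-ct_s\le Z_s^c$, and the same inequality holds for increments.

## A Proofs of Section 2

**Proof of Proposition 2.1.** Write $Z=Z^c$ and $a=a(c)$. By (2.1), $e^{-aZ_s}$ is a martingale. The process $Z$ has no negative jumps and tends to $+\infty$. Optional stopping therefore gives $\mathbb P(\inf Z<0)=e^{-aB}$. This proves the inequality. The threshold policy has $W-ct=Z$, which gives equality.

Let $\zeta$ be the first time the policy accepts a task with $\eta:=cx-r>0$, and consider the event that this happens before ruin. On it, $Z\ge0$ on $[0,\zeta]$. Also $Z_\zeta>0$ almost surely, because waiting times have a continuous law. From $\zeta$ on, $W-ct\le Z-\eta$.

By the strong Markov property, the event $0\le\inf_{s\ge\zeta}Z_s<\eta$ has conditional probability $e^{-a(Z_\zeta-\eta)_+}-e^{-aZ_\zeta}>0$. On this event the agent is ruined although $\inf Z\ge0$. ∎

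**Proof of Proposition 2.2.** Let $c=(1-\varepsilon)c^*$, $u=\gamma(\varepsilon)/D$ and $v=(r-cx)_+\le D$. Since $\int v\,d\Lambda\ge c^*$,
$$\int(1-e^{-uv})\,d\Lambda\ge u\varphi(uD)\int v\,d\Lambda\ge uc .$$
Hence $a(c)\ge u$. Equality holds when every task with $v>0$ equals $(0,D)$. Now apply Proposition 2.1. ∎

## B Proofs of Section 3

**Proof of Proposition 3.1.** Fix $n$. The event $A$ that the first $n$ offers are jobs has probability tending to $1$. On $A$, the plug-in threshold at each of these offers is $\lambda/(2+2\lambda)<1/2$. All of them are accepted, so $I\le1/2+B/n$. Taking $n$ large proves the first claim.

For $n>T$ we have $G(T)\le(T+1)/2+N\mathbf 1_{A^c}$, where $N$ counts the tips in idle time $[0,T]$. The law of $N$ is Poisson with mean $T$ for every $\nu$. Hence $\mathbb E[N\mathbf 1_{A^c}]\to0$. ∎

**Proof of Proposition 3.2.** Suppose the claim fails. Then there are $c>r_0/x_0$ and $n$ such that, with positive probability, the policy accepts a job by idle time $n$ and before being ruined at rate $c$.

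Replace the tip rate by some $\theta'>c/D$. The old law of the offers on $[0,n]$ is absolutely continuous with respect to the new one, so the event still has positive probability. In the new instance, $c^*=\theta'D$ and $a(c)=\gamma(\varepsilon)/D$, where $c=(1-\varepsilon)c^*$. The strict case of Proposition 2.1 now contradicts (2.2). ∎

## C Proofs of Section 4

**Proof of Lemma 4.1.** Put $\omega=\varphi(av)$ and $g=a/\mu$. The number $\mu$ is finite because $x\le r/c$ under $\Gamma$. The equation for $a$ reads
$$\int\omega v\,d\Gamma=c.\tag{C.1}$$

*Step 1: a family of linear forms.* For $\rho\ge c$, define
$$\alpha(\rho)=g\Big(1+\int_{r\ge\rho x}\omega x\,d\Gamma\Big),\qquad \beta(\rho)=g\int_{r\ge\rho x}\omega r\,d\Gamma,$$
$$L_\rho(t,W)=\alpha(\rho)W-\beta(\rho)t,\qquad \psi(\rho)=L_\rho(1,\rho)=g\Big(\rho-\int\omega\,(r-\rho x)_+\,d\Gamma\Big).$$
By (C.1), $L_c(t,W)=a(W-ct)$ and $\psi(c)=0$. The function $\psi$ is increasing and Lipschitz, and $\psi'=\alpha$ outside a countable set. Moreover $\psi(\rho)/\rho\to g$ as $\rho\to\infty$.

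We claim that
$$0\le L_\rho(t,W)\le a(W-ct)\qquad\text{whenever }t\ge0\text{ and }W\ge\rho t.\tag{C.2}$$
The lower bound follows from $L_\rho(t,W)\ge t\psi(\rho)$. For the upper bound,
$$L_c(t,W)-L_\rho(t,W)=g\int_{r<\rho x}\omega\,(xW-rt)\,d\Gamma\ge0 .$$

Apply (C.2) with $(t,W)=(x,r)$, for a task with $r\ge\rho x$. Since $\varphi$ is decreasing, $1-e^{-L_\rho(x,r)}\ge\omega L_\rho(x,r)$. Integrating, and writing $\alpha,\beta$ for $\alpha(\rho),\beta(\rho)$,
$$\int_{r\ge\rho x}\big(1-e^{-L_\rho(x,r)}\big)\,d\Gamma\ \ge\ \alpha\,\frac{\beta}{g}-\beta\Big(\frac{\alpha}{g}-1\Big)=\beta .\tag{C.3}$$

*Step 2: the potential along a path.* Let $\tau=\inf\{s:W_s<ct_s\}$, so that $\{I<c\}=\{\tau<\infty\}$. For $0<s\le\tau$ we have $\rho_s\ge c$, and we set
$$\Theta_s=L_{\rho_s}(t_s,W_s).$$
By (C.2), $\Theta_s\ge0$. It has the following four properties.

- Before the first offer, $\Theta_s=s\psi(B/s)$. So $\Theta_{0+}=gB$.
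- If $\tau<\infty$, continuity of $\rho$ and right-continuity of $(t,W)$ give $\rho_\tau=c$ and $W_\tau=ct_\tau$. So $\Theta_\tau=0$.
- An accepted task leaves $\rho$ unchanged and increases $\Theta$ by $L_\rho(x,r)\ge0$.
- Between offers, $\Theta$ is absolutely continuous with derivative $-\beta(\rho_s)$.

To check the last property, note that between offers $W$ is constant and $t$ has unit speed. While $W/t>\rho$, the threshold is constant and the claim is clear. Afterwards $\rho=W/t$ and $\Theta=t\psi(W/t)$. Its derivative is $\psi(\rho)-\rho\alpha(\rho)=-\beta(\rho)$ almost everywhere.

*Step 3: conclusion.* Let $M_s=e^{-\Theta_{s\wedge\tau}}\in(0,1]$. By Step 2,
$$M_s=e^{-gB}+\int_0^{s\wedge\tau}M_u\,\beta(\rho_u)\,du-\sum_{\substack{s_i\le s\wedge\tau\\ \text{accepted}}}M_{s_i-}\big(1-e^{-L_{\rho_{s_i}}(x_i,r_i)}\big).$$
All terms of the sum are nonnegative, so we may keep only the offers from $\Gamma$. The processes $\rho_s$ and $M_{s-}$ are predictable. By the compensation formula and (C.3), the expectation of the remaining sum is at least that of the integral. Hence $\mathbb P(\tau\le s)\le\mathbb EM_s\le e^{-gB}$. Let $s\to\infty$. ∎

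For the next two proofs, fix $c=c^*-\delta\in(0,c^*)$ and put $w=r-c^*x$. We apply Lemma 4.1 to the restriction $\Gamma$ of $\Lambda$ to $\{w>0\}$. Then $v=w+\delta x$ and $\int w\,d\Gamma=c^*>c$.

The definition of $\mu$ gives
$$\delta(\mu-1)=\int(v-w)\,\varphi(av)\,d\Gamma.\tag{C.4}$$
By (C.1), the right side equals $c-\int w\varphi(av)\,d\Gamma$. Adding $\delta$ yields
$$\delta\mu=\int w\,\ell(av)\,d\Gamma.\tag{C.5}$$

**Proof of Theorem 4.2.** Take $\delta=\varepsilon c^*$. Since $v\le D$, (C.5) gives $\varepsilon\mu\le\ell(aD)$. As $\ell$ is concave, $\ell(0)=0$ and $\mu\ge1$,
$$\ell(aD/\mu)\ge\ell(aD)/\mu\ge\varepsilon .$$
Thus $a/\mu\ge\gamma(\varepsilon)/D$, and Lemma 4.1 gives (2.2). The minimax identity follows from Proposition 2.2. ∎

**Proof of Theorem 4.3.** We first show that
$$2y-(y+z)\varphi(z)\le y^2\qquad(0\le y\le z).\tag{C.6}$$
Fix $z$, write $\varphi=\varphi(z)$, and let $q(y)=y^2-(2-\varphi)y+z\varphi$.

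If $z\le1/2$, then $q$ decreases on $[0,z]$, and $q(z)=z(z-2\ell(z))\ge0$. If $z\ge1/2$, the minimum of $q$ over $\mathbb R$ is
$$z\varphi-\Big(1-\frac\varphi2\Big)^2=\varphi\Big(1-\frac\varphi4-\frac z{e^z-1}\Big).$$
Both $\varphi(z)$ and $z/(e^z-1)$ are decreasing, and both are below $4/5$ at $z=1/2$. So the minimum is nonnegative, which proves (C.6).

Subtract (C.4) from twice (C.5), and use (C.6) with $y=aw$ and $z=av$:
$$\delta(\mu+1)=\int\big(2w-(w+v)\varphi(av)\big)\,d\Gamma\le a\sigma^2 .$$
Hence $a/\mu\ge\delta/\sigma^2$, and Lemma 4.1 gives the bound.

For sharpness, let the single task $(x,1)$ arrive at rate $1$. Then $c^*=\sigma=1/(1+x)$, and $a(c)\le1/c$ by (2.1). The ratchet rejects everything until time $Bx$, when $W-ct=B(1-cx)$. Proposition 2.1, applied from that time, gives
$$\mathbb P(I<c)\ge e^{-B(1-cx)/c}.$$
With $\delta=\varepsilon c^*$, the ratio of $B(1-cx)/c$ to $\delta B/\sigma^2$ tends to $1/(1-\varepsilon)$ as $x\to\infty$. Let $\varepsilon\to0$. ∎

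## D Proofs of Section 5

**Proof of Theorem 5.1.** *Part 1.* Apply Lemma 4.1 to the restriction of $\Lambda$ to $\{r>cx\}$. Then $a=a(c)$ and $\mu\le1+m$.

*Part 2.* Let jobs $(1,D)$ arrive at rate $m$, with no tips, so that $c^*=Dm/(1+m)$. By Proposition 3.2, a costless policy accepts nothing before time $B/D$. Proposition 2.1, applied from that time, gives
$$\mathbb P(I<c)\ge e^{-a(c)B(1-c/D)}.$$
As $c\uparrow c^*$, the factor $1-c/D$ tends to $1/(1+m)<1/\kappa$.

*Part 3.* Proposition 2.1 forces $\kappa\ge1$. Choose the unit of money so that $B=\kappa$, and suppose that $m\ge2(32\kappa)^{64\kappa+2}$. Put
$$Q=32\kappa,\qquad K=\lfloor64\kappa\rfloor+2,\qquad y_k=(2Q)^{-k},\qquad c_0=1-2^{-K},\qquad c_k=c_0+y_k\quad(1\le k\le K).$$
For small $h>0$, let $\Lambda_h$ have $K$ kinds of tasks. Kind $k$ has duration $kh$, profitability $c_k$ and rate $Q^k/(kh)$. The load is at most $2Q^K\le m$.

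Since $\sum_iQ^iy_i=c_0$, for every $h$ and every $y\ge0$ we have
$$\Phi(c_0+y)=-y-\sum_{i=1}^KQ^i\min(y,y_i).$$
In particular,
$$\Phi(c_0)=0,\qquad -3\cdot2^{-k}\le\Phi(c_k)\le-2^{-k}\quad(1\le k\le K).\tag{D.1}$$

Let $d_0=0$ and $d_k=2^k/8$ for $k\ge1$. Let $F_k$ be the event of ruin at rate $c_k$ by idle time $d_k$. We claim that $\mathbb P_{\Lambda_h}(F_k)\to0$ as $h\to0$.

Fix a large $\theta$ and put $u=\theta2^k/4$. Let $\Lambda'_h$ be $\Lambda_h$ with tasks $(0,2/u)$ added at rate $\theta$. It has the same load, and it lies in $\mathcal I_D$ for large $\theta$ and small $h$. As $h\to0$,
$$\int\big(1-e^{-u(r-c_kx)_+}\big)\,d\Lambda_h'-uc_k\ \longrightarrow\ \theta(1-e^{-2})+u\Phi(c_k)\ \ge\ \theta\big(\tfrac14-e^{-2}\big)>0 .$$
So for small $h$, the instance $\Lambda'_h$ has $c^*>c_k$ and $a(c_k)\ge u$. Until an added task appears, the policy behaves as under $\Lambda_h$. Therefore
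$$e^{-\theta d_k}\,\mathbb P_{\Lambda_h}(F_k)\le\mathbb P_{\Lambda_h'}(I<c_k)\le e^{-u}=e^{-2\theta d_k}.$$
Since $\theta$ is arbitrarily large, the claim follows.

Now work under $\Lambda_h$. For fixed $s$ and $c$, the variable $Z^c_s$ has variance $O(h)$, so it tends to $\kappa+s\Phi(c)$ in probability. Let $A_s=W_s-c_0t_s$. Below, $o(1)$ denotes terms that tend to zero in probability. Outside $\bigcup_kF_k$,
$$0\le y_kt_{d_k}\le A_{d_k}\le Z^{c_0}_{d_k}=\kappa+o(1).$$
Write $A_s=y_{k+1}t_s+(W_s-c_{k+1}t_s)$. For $1\le k<K$, (D.1) then gives
$$A_{d_k}-A_{d_{k-1}}\le y_{k+1}t_{d_k}+(d_k-d_{k-1})\Phi(c_{k+1})+o(1)\le\frac{\kappa}{2Q}-\frac1{32}+o(1)=-\frac1{64}+o(1).$$
Summing yields $0\le\kappa-(K-1)/64+o(1)$. This contradicts the choice of $K$. ∎

## E Proofs of Section 6

Let $S=\inf\{s:t_s>T\}$. This stopping time satisfies $S\le T$, $t_S\ge T$ and $G(T)=W_S-B$. Since $\Phi(c^*)=0$, the compensation formula gives $c^*\,\mathbb ES=\mathbb E\sum_{s_i\le S}(r_i-c^*x_i)_+$. When the load is finite, it follows that
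$$R(T)=\mathbb E\sum_{\substack{s_i\le S\\ \text{rejected}}}(r_i-c^*x_i)_+\ +\ \mathbb E\sum_{\substack{s_i\le S\\ \text{accepted}}}(c^*x_i-r_i)_+\ -\ c^*\,\mathbb E[t_S-T].\tag{E.1}$$

**Proof of Theorem 6.1.** Theorems 4.2 and 4.3, with $\gamma(\varepsilon)\ge2\varepsilon$, give $\mathbb P(I<c^*-\delta)\le e^{-\delta B/V}$. Hence $\mathbb E(c^*-I)_+\le V/B$, and (2.3) proves the first bound.

For the second bound, assume $m<\infty$. Let $m_+$ and $m_-$ be the loads of the tasks with profitability above and below $c^*$. Tasks of zero duration are always accepted and contribute nothing to the sums in (E.1).

A task of profitability $p>c^*$ is rejected only before $\tau_p=\inf\{s:\rho_s\le p\}$. Up to that time, $Z^p\ge W-pt\ge0$. Therefore $0\le B+\Phi(p)\,\mathbb E[\tau_p\wedge n]$ for every $n$. Since $\Phi(p)\le c^*-p$, we get $\mathbb E\tau_p\le B/(p-c^*)$. By compensation, the first term of (E.1) is at most
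$$\int_{x>0,\ r>c^*x}(r-c^*x)\,\mathbb E\tau_{r/x}\,d\Lambda\le Bm_+ .$$

A task accepted at time $s$ has $c^*x-r\le(c^*-\rho_s)x$. By compensation, the second term is at most
$$m_-\,\mathbb E\int_0^T(c^*-\rho_s)_+\,ds\le m_-T\,\mathbb E(c^*-I)_+\le m_-VT/B .$$
The last term of (E.1) is nonpositive, and $m_++m_-\le m$. ∎

**Proof of Proposition 6.2.** Put $m'=\min(1,m)$, $p=\bar c/2$, $\theta=p/D$ and $\eta=1/(4\sqrt{\theta T})<1$. Consider two instances $\Lambda_\pm$, with jobs $(h,ph)$ at rate $m'/h$ and tips at rate $\theta(1\pm\eta)$. Their optimal rates are $p(1+\eta)$ and $p-\eta p/(1+m')$.

In (E.1), accepting a job under $\Lambda_+$ or rejecting one under $\Lambda_-$ costs at least $\eta ph/2$. The last term is $O(h)$.

The two laws of the offers on $[0,T/2]$ have Kullback–Leibler divergence at most $2\theta T\eta^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

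Let $N=\lfloor m'T/(4h)\rfloor$. With probability $1-o(1)$ as $h\to0$, the first $N$ jobs arrive by idle time $T/2$, and hence by elapsed time $T$. For each of them, the two probabilities of a wrong decision add up to at least $3/4-o(1)$. The two regrets therefore add up to at least
$$\frac34\cdot\frac{m'T}4\cdot\frac{\eta p}2-o(1)=\frac{3m'}{128}\sqrt{D\bar cT/2}-o(1).$$
Since $3/(256\sqrt2)>1/125$, the claim holds for small $h$. ∎

**Proof of Proposition 6.3.** Let $I_j$ be the sustainable income that the ratchet of epoch $j$ would obtain if it ran forever, and let $\xi_j=(c^*/I_j-1)_+$. Since $\varphi(u)\ge1/(1+u)$, Theorem 4.2 gives $\mathbb P(\xi_j>u)\le e^{-2^ju}$, conditionally on the past at the start of the epoch. So the conditional mean of $\xi_j$ is at most $2^{-j}$.

Let $J$ be the last epoch started by time $T$. For $j\le J$, let $T_j$ and $G_j\le(4^j+1)D$ be the time spent and the reward earned in epoch $j$ up to time $T$. By (2.3), $c^*T_j\le(1+\xi_j)(2^jD+G_j)$. The event $\{J\ge j\}$ is determined when epoch $j$ starts, so
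$$R(T)\le D\sum_j\mathbb P(J\ge j)\big(2^j+2^{-j}(2^j+4^j+1)\big)\le8D\,\mathbb E\,2^J .$$

If $J\ge1$, then $G(T)\ge4^{J-1}D$. Hence $2^J\le1+2\sqrt{G(T)/D}$ in all cases. We may assume $R(T)\ge0$, that is, $\mathbb EG(T)\le c^*T$. Jensen's inequality then gives
$$R(T)\le8D+16\sqrt{Dc^*T}.$$
This proves the claim when $c^*T\ge D$. Otherwise $R(T)\le c^*T\le\sqrt{Dc^*T}$. ∎
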